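\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{The mirror-type point process in an external field:\\ a sharp threshold for collapse, and examples with anomalous fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

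\begin{abstract}
We study $n$ points on the unit circle with distribution
\begin{align*}
\frac{1}{I(f_n)}\prod_{1\le j<k\le n}|e^{i\theta_j}-e^{-i\theta_k}|^{\beta}\prod_{j=1}^n e^{f_n(\theta_j)}d\theta_j,
\end{align*}
where $\beta>0$ is fixed and $f_n$ is even. For $f_n=0$, Charlier proved that the points collapse onto $i$ or $-i$, and that smooth linear statistics fluctuate on the scale $n$, $1$ or $o(1)$. We show that for $f_n=\beta nV+o(n)$ the points still collapse to one cluster if $V''\le\frac14$, and that the constant $\frac14$ cannot be increased.

We then solve a family of examples where the points fill either an arc of the open upper half circle or its mirror image. The field is matched to a prescribed density, subject to upper and lower bounds, and includes a confining wall. Here the second term of $\log I(f_n)$ is $-\frac{(\log n)^2}{4\tau}$, where $\tau$ is a conformal modulus. For positive $C^2$ multiples of the condenser density we find all terms up to $o(1)$, and a Jacobi theta function appears.

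In these examples, given the side of the mirror, every bounded non-constant linear statistic is asymptotically Gaussian. The variance of the Gaussian has order (i) $(\log n)^{2d}$ for a trigonometric polynomial of degree $d$, (ii) $n/\log n$ for the number of points in a subarc, if the density is continuous, and (iii) $n^{\gamma}(\log n)^{-1-\gamma}$ for $\sum_j\log|e^{i\theta_j}-z|$, with $z$ in the upper half plane and off the arc. The exponent $\gamma$ is the probability that Brownian motion from $z$ hits the arc before the mirror, and takes every value in $(0,1)$.
\end{abstract}

\section{Introduction}

Particle systems with logarithmic interactions are commonly placed in an external field whose strength is proportional to the number of particles. In this paper we do so for the point process with mirror-type interactions of Charlier \cite{C1}, in which each point is repelled by the reflections of the others in the real line. For a real $2\pi$-periodic function $f$, let $\mathbb P_f$ be the probability measure
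\begin{align}\label{process}
\frac{1}{I(f)}\prod_{1\le j<k\le n}|e^{i\theta_j}-e^{-i\theta_k}|^{\beta}\prod_{j=1}^n e^{f(\theta_j)}d\theta_j,\qquad \theta_1,\dots,\theta_n\in(-\pi,\pi],
\end{align}
with normalization constant $I(f)$. Throughout, $\beta>0$ is fixed.

\medskip Adapting a method of McKay and Wormald \cite{MW}, Charlier established three facts. First, under $\mathbb P_0$ the points collapse: the empirical measure $\mu_n=\frac1n\sum_j\delta_{\theta_j}$ converges in law to $B\delta_{\pi/2}+(1-B)\delta_{-\pi/2}$, with $B\sim\mathrm{Bernoulli}(\frac12)$. Second, for fixed $f$, smooth near $\pm\frac\pi2$ and subject to a size condition,
\begin{align}\label{charlier}
\log I(f)=C_1n^2+C_2\,n\log n+C_3n+C_4+o(1),
\end{align}
with explicit constants. Third, under $\mathbb P_0$ the fluctuations of a smooth linear statistic $\sum_jg(\theta_j)$ have order $n$, $1$ or $o(1)$.

\medskip We ask how far these results extend when $f=f_n$ is even and grows with $n$. We find the exact condition for collapse, and then construct examples beyond it where the analogues of the other two results can be computed and look very different.

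\medskip For a probability measure $\mu$ on the circle, let $\mu^*$ be its image under $\theta\mapsto-\theta$, and put
\begin{align*}
\ell(\theta,\theta')=-\log|e^{i\theta}-e^{-i\theta'}|,\qquad U^\mu(\theta)=\int\ell(\theta,\theta')d\mu(\theta'),\qquad \cE(\mu)=\int U^\mu d\mu.
\end{align*}

\begin{theorem}\label{thm:threshold}
Let $V$ be continuous, even and $2\pi$-periodic, and let $f_n$ be even measurable functions with $\sup|f_n-\beta nV|=o(n)$. Let $\mu$ be a probability measure with compact support in $(0,\pi)$. Under $\mathbb P_{f_n}$, the convergence
\begin{align}\label{LLN}
\mu_n\xrightarrow[n\to\infty]{\mathrm{law}}B\mu+(1-B)\mu^*
\end{align}
holds if and only if
\begin{align}\label{EL}
V-U^\mu\ \text{ attains its maximum over $[0,\pi]$ at every point of }\operatorname{supp}\mu.
\end{align}
Moreover:
\begin{itemize}
\item[(a)] If $V\in C^2$ and $V''\le\frac14$, then \eqref{LLN} holds with $\mu=\delta_{\theta_0}$, where $\theta_0$ is the unique zero of $V'(\theta)+\frac12\cot\theta$ in $(0,\pi)$.
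\item[(b)] For each $\epsilon>0$ there is $\alpha>0$ such that every probability measure $\mu$ on $[\frac\pi2-\alpha,\frac\pi2+\alpha]$ satisfies \eqref{LLN} for some $V\in C^\infty$ with $|V|+|V'|\le\epsilon$ and $V''\le\frac14+\epsilon$.
\end{itemize}
\end{theorem}

Thus no even field of size $o(n)$ prevents the collapse, while a field of size $\epsilon n$ can. Our main results describe the process once the points have spread over an arc.

\medskip Fix $J=[a,b]\subset(0,\pi)$ with $a<b$, and let $\Gamma=\{e^{i\theta}:\theta\in J\}$. Let $\mathsf K,\mathsf K'$ be the complete elliptic integrals, and $\operatorname{dn}$ the Jacobi function, with complementary modulus $\tan\frac a2/\tan\frac b2$. Set
\begin{align}\label{coordinates}
\tau=\frac{2\pi\mathsf K'}{\mathsf K},\qquad q=e^{-\tau},\qquad \lambda_m=\frac1{m\sinh(m\tau)},\qquad x(\phi)=\tan\tfrac b2\,\operatorname{dn}\Big(\frac{\mathsf K\phi}{\pi}\Big).
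\end{align}
The complement of $\Gamma$ and its mirror image in the Riemann sphere is conformally equivalent to $\{q<|z|<1\}$. We identify $\theta\in J$ with $\phi\in[0,\pi]$ through $\tan\frac\theta2=x(\phi)$. The \emph{condenser measure} is the probability measure
\begin{align*}
d\omega=\frac{d\phi}{\pi}=\frac{\mathrm{const}\cdot d\theta}{\sqrt{(\cos a-\cos\theta)(\cos\theta-\cos b)}}.
\end{align*}
The functions $e_0=1$ and $e_m=\sqrt2\cos(m\phi)$, $m\ge1$, form an orthonormal basis of $L^2(\omega)$, and we write $g_m=\int ge_m\,d\omega$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $d\mu=w\,d\omega$ is a probability measure on $J$, and $C_0^{-1}\sin\phi\le w\le C_0$ for some $C_0\ge1$.
\item[(ii)] $V$ is continuous, even and $2\pi$-periodic. It satisfies $V=U^\mu$ on $J$, and $V\le U^\mu$ on $[0,\pi]$ with strict inequality at $0$ and $\pi$.
\item[(iii)] $f_n$ is even and measurable (the value $-\infty$ is allowed), and
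\begin{align*}
f_n=\beta nV+\log\Big((2\sin\theta)^{\frac\beta2}\frac{d\mu}{d\theta}\Big)\ \text{ on }J,\qquad f_n\le\beta nV-\frac n{\log n}\ \text{ on }[0,\pi]\setminus J.
\end{align*}
\end{itemize}
\end{assumption}

Condition (i) holds for $\mu=\omega$. Since $|d\theta/d\phi|\asymp\sin\phi$, it also holds whenever $d\mu/d\theta$ is bounded away from $0$ and $\infty$ on $J$. For example, take $J=[\frac\pi2-\alpha,\frac\pi2+\alpha]$ and $d\mu\propto(\sin\theta)^{-\beta/2}d\theta$. Up to an additive constant, one may then take $f_n=\beta nV-\frac n{\log n}\mathbf 1_{|\theta|\notin J}$, where $V$ is the small smooth potential constructed for Theorem \ref{thm:threshold} (b).

\medskip Let $v=\log w$, and define $M=M(n)\sim\tau^{-1}\log n$ and the $1$-periodic function $\vartheta$ by
\begin{align}\label{M}
Me^{\tau M}=2\beta e^{v_0}n,\qquad \vartheta(s)=\sum_{l\in\mathbb Z}e^{-\frac\tau2(l+s-\frac12)^2}.
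\end{align}

\begin{theorem}\label{thm:partition}
Suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[(a)] As $n\to\infty$,
\begin{align*}
\log I(f_n)=\frac\beta2\cE(\mu)n^2-\frac{(\log n)^2}{4\tau}+\bigO(\log n\,\log\log n).
\end{align*}
\item[(b)] If in addition $w$ is positive and $C^2$ on $J$, then
\begin{align*}
\log I(f_n)=\frac\beta2\cE(\mu)n^2-\frac\tau4\Big(M-\frac12\Big)^2-\frac M2+\frac14\log(2\pi M)-\frac12\log\vartheta(M)+\log2-\frac{C_\mu}2+o(1),
\end{align*}
where
\begin{align*}
C_\mu=\frac{v_0}2+\frac{v(a)+v(b)}4+\frac14\sum_{m=1}^\infty m\coth\Big(\frac{m\tau}2\Big)v_m^2-\sum_{m=1}^\infty\log\big((1-q^m)(1-q^{2m})\big).
\end{align*}
\end{itemize}
\end{theorem}

We turn to linear statistics. Let $\cH$ be the space of real functions $h$ on $J$ for which $\|h\|_\cH^2:=\sum_{m\ge1}h_m^2/\lambda_m$ is finite. For bounded measurable $g:J\to\mathbb R$, define $\sigma_n(g)\ge0$ by
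\begin{align}\label{sigma}
\sigma_n(g)^2=\min_{h\in\cH}\bigg\{n\int(g-h)^2d\mu+\frac1\beta\|h\|_\cH^2\bigg\}.
\end{align}

\begin{theorem}\label{thm:clt}
Suppose that Assumption \ref{ass} holds, and let $(\theta_1,\dots,\theta_n)$ have law $\mathbb P_{f_n}$. The events $J^n$ and $(-J)^n$ each have probability $\frac12-o(1)$. Let $g$ be real, bounded, measurable, and not a.e.\ constant on $J$.
\begin{itemize}
\item[(a)] Conditionally on $J^n$, and also unconditionally if $g$ is even,
\begin{align*}
\frac1{\sigma_n(g)}\bigg(\sum_{j=1}^ng(\theta_j)-n\int g\,d\mu\bigg)\xrightarrow[n\to\infty]{\mathrm{law}}\mathcal N(0,1).
\end{align*}
\item[(b)] If $g$ is even, $2\pi$-periodic and $C^\infty$, then
\begin{align*}
\log\frac{I(f_n+g)}{I(f_n)}=n\int g\,d\mu+\Big(\frac12+o(1)\Big)\sigma_n(g)^2.
\end{align*}
\end{itemize}
\end{theorem}

The last theorem gives the size of $\sigma_n(g)$. Let $\mathbb C_+$ be the open upper half plane. For $z\in\mathbb C_+\setminus\Gamma$, let $\gamma(z)$ be the harmonic measure of $\Gamma$ in $\mathbb C_+\setminus\Gamma$ seen from $z$.

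\begin{theorem}\label{thm:orders}
Let $\mu$ satisfy Assumption \ref{ass} (i). As $n\to\infty$:
\begin{itemize}
\item[(a)] For every bounded measurable $g$, we have $\sigma_n(g)^2=o(n)$ and $\sigma_n(g)^2\to\beta^{-1}\|g\|_\cH^2\in[0,\infty]$.
\item[(b)] If $g$ is a real trigonometric polynomial in $\theta$ of degree $d\ge1$, then $\sigma_n(g)^2\asymp(\log n)^{2d}$.
\item[(c)] If $g(\theta)=\log|e^{i\theta}-z|$ with $z\in\mathbb C_+\setminus\Gamma$ fixed, then
\begin{align*}
\sigma_n(g)^2\asymp\frac{n^{\gamma(z)}}{(\log n)^{1+\gamma(z)}}.
\end{align*}
\item[(d)] If $g$ is the indicator of $[\alpha_1,\alpha_2]$, where $a<\alpha_1<\alpha_2<b$ and $w$ is continuous at $\alpha_1$ and $\alpha_2$, then
\begin{align*}
\sigma_n(g)^2\sim\frac{\tau\,(w(\alpha_1)+w(\alpha_2))}{\pi^2}\,\frac n{\log n}.
\end{align*}
\end{itemize}
\end{theorem}

\begin{remark}
On the upper half of the open unit disk, $\gamma$ takes every value in $(0,1)$. So in a single process, test functions analytic on the whole circle have fluctuations of size $n^{s+o(1)}$ for every $s\in[0,\frac12)$, beneath the Bernoulli term. By Theorem \ref{thm:clt} (b), adding a fixed smooth function to the field can also create a term of size $n^{\gamma+o(1)}$ in $\log I$, for any $\gamma\in(0,1)$. Hence neither \eqref{charlier} nor the list of scales in \cite{C1} extends to fields of size $\epsilon n$, even after adding finitely many powers of $n$.
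\end{remark}

\paragraph{Comparison with other point processes.}
For the circular $\beta$-ensemble, smooth linear statistics have fluctuations of order $1$ \cite{Jo}, and counting statistics have variance of order $\log n$, see e.g.\ \cite{FTW}. For independent points both variances have order $n$. The process with antipodal interactions \cite{C2} collapses, as $\mathbb P_0$ does. Theta functions also occur in the partition functions of log-gases on several intervals \cite{BGK}. Their argument is then linear in $n$, whereas here it grows like $\log n$.

\medskip On $J^n$, \eqref{process} is a Gibbs measure with a bounded kernel which is positive definite on measures of mass zero. The large deviation argument behind Theorem \ref{thm:threshold}, and the idea of prescribing the limit through its potential, are standard, see \cite{CGZ}. The closest work that we know on bounded kernels at our temperature is by Rouault, Bardenet and Ma\"ida \cite{RBM}. Their concentration inequality bounds by $\bigO(\sqrt n)$ the fluctuations of test functions from the reproducing kernel space, and they name a central limit theorem as a goal. In the mean-field regime, which corresponds to $\beta\asymp\frac1n$, centered partition functions converge to a power of a fixed (regularized) Fredholm determinant; see \cite{BB}, and \cite{DGR,WZ} for singular kernels. For fixed $\beta$ the determinant diverges, because about $M$ modes are frozen. This is the source of the new terms.

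\medskip Several ingredients have precedents elsewhere. Elliptic coordinates for an interval and its reflection are used for the $O(n)$ matrix model \cite{EK}, and Widom \cite{Widom} found eigenvalue decay rates given by ratios of elliptic integrals. Exponents given by harmonic measure are familiar from the stability of analytic continuation, see \cite{Tref}; the problem \eqref{sigma} is a Tikhonov regularization of that kind. The theta function and the weights $\coth\frac{m\tau}2$ are characteristic of free fermions at positive temperature \cite{Bor,BeBo}.

\paragraph{Concluding remarks and open problems.}
Three cases are left open.
\begin{itemize}
\item \textbf{Arcs touching the mirror.} Then $\tau=0$, and the term $(\log n)^2/(4\tau)$ must be modified.
\item \textbf{No wall.} Theorems \ref{thm:partition} and \ref{thm:clt} use the barrier $n/\log n$. We expect the same orders of fluctuation for smooth confining potentials, with another centering.
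\item \textbf{Other edge behavior.} Theorem \ref{thm:partition} (b) requires $d\mu/d\theta$ to blow up like an inverse square root at $a$ and $b$. For bounded densities we only obtain part (a).
\end{itemize}

\paragraph{Outline.}
\begin{enumerate}
\item In Section \ref{sec:prelim} we show that folding the points to one side of the mirror lowers the energy, and we diagonalize $\ell$ on $J$. Theorem \ref{thm:threshold} is proved in Section \ref{sec:threshold}.
\item In Section \ref{sec:clt} we reduce $I(f_n)$ to an integral over $J^n$ and compare it with a Gaussian integral.
\item In Section \ref{sec:szego} we evaluate the resulting determinant up to a factor $1+o(1)$.
\item In Section \ref{sec:orders} we estimate the minimum in \eqref{sigma}.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

We write $L=\log n$ and $\mu(g)=\int g\,d\mu$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $\|\cdot\|_\infty$ is the essential supremum on $J$. Functions on $J$ are regarded as even $2\pi$-periodic functions of $\phi$. We let $\mathcal P_N$ be the span of $e_0,\dots,e_N$, and put $g^{\le N}=\sum_{m\le N}g_me_m$ and $g^{>N}=g-g^{\le N}$. The constants $c,C>0$ do not depend on $n$.

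\begin{lemma}\label{lem:fold}
\begin{itemize}
\item[(a)] For $\theta,\theta'\in(-\pi,\pi]$ we have $\ell(\theta,\theta')\ge\ell(|\theta|,|\theta'|)$. On each compact subset of $(0,\pi)\times(-\pi,0)$ the difference is bounded below by a positive constant.
\item[(b)] Let $\nu,\mu$ be probability measures on $[0,\pi]$, with $\operatorname{supp}\mu\subset(0,\pi)$, and let $t=\tan(\frac\theta2-\frac\pi4)\in[-1,1]$. Then
\begin{align*}
\cE(\nu-\mu):=\cE(\nu)-2\int U^\mu d\nu+\cE(\mu)=\sum_{m=1}^\infty\frac1m\bigg(\int t^md(\nu-\mu)\bigg)^2\in[0,\infty].
\end{align*}
In particular, $\cE(\nu-\mu)=0$ only if $\nu=\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $|e^{i\theta}-e^{-i\theta'}|^2-|e^{i\theta}-e^{i\theta'}|^2=4\sin\theta\sin\theta'$. For (b), note that on $[0,\pi]^2$
\begin{align*}
|e^{i\theta}-e^{-i\theta'}|=\frac{2(1-tt')}{\sqrt{(1+t^2)(1+t'^2)}},
\end{align*}
and expand $-\log(1-tt')$. Termwise integration is justified by monotone convergence where $tt'\ge0$ and by bounded convergence where $tt'<0$. Terms depending on one variable only do not contribute to $\cE(\nu-\mu)$.
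\end{proof}

We need the following classical facts \cite[Chapter 22]{WW}. The function $x$ in \eqref{coordinates} is an even elliptic function of order two with periods $2\pi$ and $2i\tau$. It satisfies $x(\phi+i\tau)=-x(\phi)$, is purely imaginary on $\im\phi=\frac\tau2$, and has a pole at $\frac{i\tau}2$ and a zero at $\pi+\frac{i\tau}2$. Consequently
\begin{align}\label{Z}
\mathsf z(\phi)=\frac{1+ix(\phi)}{1-ix(\phi)},
\end{align}
which equals $e^{i\theta}$ for real $\phi$, maps the cylinder $\{0<\im\phi<\tau\}/2\pi\mathbb Z$ conformally onto the complement of $\Gamma$ and its mirror image. The part $0<\im\phi<\frac\tau2$ is mapped onto $\mathbb C_+\setminus\Gamma$, and there
\begin{align}\label{harmonic}
\gamma(\mathsf z(\phi))=1-\tfrac2\tau\im\phi.
\end{align}

\begin{lemma}\label{lem:diag}
If $\nu,\mu$ are probability measures on $J$, then $\cE(\nu-\mu)=\sum_{m\ge1}\lambda_m\big(\nu(e_m)-\mu(e_m)\big)^2$.
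\end{lemma}
\begin{proof}
Let $\Theta(\phi)=\prod_{l\ge0}(1-q^{2l+1}e^{i\phi})(1-q^{2l+1}e^{-i\phi})$. Its zeros are simple and form the set $i\tau+2\pi\mathbb Z+2i\tau\mathbb Z$, and $\Theta(\phi+2i\tau)=-q^{-1}e^{-i\phi}\Theta(\phi)$. For fixed $\phi'\in(0,\pi]$, both
\begin{align*}
\frac{x(\phi)+x(\phi')}{x(\phi)+x(0)}\qquad\text{and}\qquad\frac{\Theta(\phi-\phi')\Theta(\phi+\phi')}{\Theta(\phi)^2}
\end{align*}
are elliptic in $\phi$, with zeros at $i\tau\pm\phi'$ and a double pole at $i\tau$. Their ratio thus depends only on $\phi'$. Moreover, $|e^{i\theta}-e^{-i\theta'}|=2\cos\frac\theta2\cos\frac{\theta'}2\,(x(\phi)+x(\phi'))$, and $-\log\Theta(\phi)=\sum_{m\ge1}\lambda_m\cos(m\phi)$ for real $\phi$. Hence $\ell(\theta,\theta')$ equals $\sum_{m\ge1}\lambda_me_m(\phi)e_m(\phi')$ plus bounded functions of one variable.
\end{proof}

In the rest of this section, $\mu$ satisfies Assumption \ref{ass} (i). A $\phi$-interval of length $s$ in $[0,\pi]$ then has $\mu$-measure at least $cs^2$. By Bernstein's inequality $\|p'\|_\infty\le N\|p\|_\infty$, any $p\in\mathcal P_N$ satisfies $|p|\ge\frac12\|p\|_\infty$ on an interval of length $\frac1{2N}$. Therefore
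\begin{align}\label{nikolskii}
\|p\|_\infty\le CN\|p\|_\mu,\qquad p\in\mathcal P_N,\quad N\ge1.
\end{align}
Define the Fredholm determinant
\begin{align*}
\Delta_n(\mu)=\det\Big(\delta_{lm}+\beta n\sqrt{\lambda_l\lambda_m}\,\Cov_\mu(e_l,e_m)\Big)_{l,m\ge1}.
\end{align*}

\begin{lemma}\label{lem:det}
We have $\log\Delta_n(\mu)=\frac{L^2}{2\tau}+\bigO(L\log L)$, uniformly in $\mu$ for given $C_0$.
\end{lemma}
\begin{proof}
The covariance matrix is at most $C_0$ times the identity, so $\Delta_n\le\prod_m(1+C_0\beta n\lambda_m)$. By \eqref{nikolskii} applied to $p-\mu(p)$, its upper left $N\times N$ block is at least $cN^{-2}$ times the identity. So $\Delta_n\ge\prod_{m\le N}(1+cN^{-2}n\lambda_m)$. Take $N=\lfloor L/\tau\rfloor$ and use $\lambda_m\asymp q^m/m$.
\end{proof}

The functional in \eqref{sigma} is strictly convex and coercive. Let $h$ be its minimizer and $r=g-h$; both depend on $n$. Writing $\sigma_n=\sigma_n(g)$, we have
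\begin{align}\label{minimizer}
\mu(r)=0,\qquad h_m=\beta n\lambda_m\,\mu(re_m)\ \ (m\ge1),\qquad \sigma_n^2=n\|r\|_\mu^2+\beta^{-1}\|h\|_\cH^2.
\end{align}
The sequence $\sigma_n$ is nondecreasing, and $\sigma_1>0$ unless $g$ is a.e.\ constant.

\begin{lemma}\label{lem:r}
Let $g$ be bounded, measurable and not a.e.\ constant on $J$.
\begin{itemize}
\item[(a)] $\sigma_n^2\to\beta^{-1}\|g\|_\cH^2\in(0,\infty]$, and $\|r\|_\infty=o(\sigma_n)$.
\item[(b)] If $g\in C^\infty(J)$, then $\|r\|_\infty=\bigO(L^{-A})$ for every $A>0$.
\end{itemize}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\|h^{>N}\|_\infty\le Cq^{N/2}\|h\|_\cH\le Cq^{N/2}\sigma_n$. For $p\in\mathcal P_N$, apply \eqref{nikolskii} to $p-h^{\le N}=r-(g-p)+h^{>N}$. This gives
\begin{align}\label{rsup}
\|r\|_\infty\le CN\Big(\inf_{p\in\mathcal P_N}\|g-p\|_\infty+\sigma_n\big(n^{-1/2}+q^{N/2}\big)\Big).
\end{align}

(a) Testing \eqref{sigma} with $g$ shows $\sigma_n^2\le\beta^{-1}\|g\|_\cH^2$. If $\sigma_n\to\infty$, the first claim follows, and \eqref{rsup} gives $\limsup\|r\|_\infty/\sigma_n\le CNq^{N/2}$ for every $N$. If $\sigma_n$ is bounded, the minimizers $h$ are equicontinuous and tend to $g$ in $L^2(\mu)$, hence uniformly. By Fatou's lemma, $\|g\|_\cH^2\le\beta\lim\sigma_n^2$. The infimum in \eqref{rsup} is then $\bigO(q^{N/2})$, and again $\limsup\|r\|_\infty/\sigma_n\le CNq^{N/2}$. Now let $N\to\infty$.

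(b) Here $\|g^{>N}\|_\infty=\bigO(N^{-A})$ for all $A$. Testing \eqref{sigma} with $g^{\le N}$, $N=\lfloor\frac L{2\tau}\rfloor$, gives $\sigma_n^2=\bigO(nL^{-A})$ for all $A$. Now use \eqref{rsup} with $N=\lceil L/\tau\rceil$.
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}\label{sec:threshold}

For a probability measure $\nu$ on the circle, let $\Phi(\nu)=\nu(V)-\frac12\cE(\nu)$. Define $\Phi_R$ in the same way with $\min(\ell,R)$ in place of $\ell$. The $\Phi_R$ are weakly continuous and decrease to $\Phi$. Hence $\Phi$ is upper semicontinuous, and by compactness $\sup_F\Phi_R\downarrow\sup_F\Phi$ for each closed set $F$ of probability measures.

The integrand of $I(f_n)$ is at most $\exp(\beta n^2\Phi_R(\mu_n)+\beta Rn+o(n^2))$. In the other direction, let $\nu$ have compact support in $(0,\pi)$. Choose configurations in $\operatorname{supp}\nu$ whose empirical measures tend to $\nu$, and integrate over cubes of side $\frac1n$ around them. This gives $I(f_n)\ge\exp(\beta n^2\Phi(\nu)+o(n^2))$. Thus
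\begin{align}\label{LD}
\mathbb P_{f_n}(\mu_n\in F)\to0\quad\text{if $F$ is closed and }\sup_F\Phi<\Phi(\nu)\text{ for some such }\nu.
\end{align}
For $\nu$ supported in $[0,\pi]$ we have
\begin{align}\label{Phi}
\Phi(\nu)-\Phi(\mu)=\int(V-U^\mu)\,d(\nu-\mu)-\tfrac12\cE(\nu-\mu).
\end{align}

Suppose that \eqref{EL} holds. By \eqref{Phi} and Lemma \ref{lem:fold} (b), $\mu$ is the only maximizer of $\Phi$ among measures on $[0,\pi]$. By Lemma \ref{lem:fold} (a), a maximizer on the circle is mapped to $\mu$ by $\theta\mapsto|\theta|$ and does not charge both open half circles. The maximizers are therefore $\mu$ and $\mu^*$. Since $f_n$ is even, \eqref{LD} implies \eqref{LLN}.

Suppose that \eqref{EL} fails. By continuity, $(V-U^\mu)(\theta')>\mu(V-U^\mu)$ for some $\theta'\in(0,\pi)$. By \eqref{Phi}, $\nu=(1-s)\mu+s\delta_{\theta'}$ satisfies $\Phi(\nu)>\Phi(\mu)$ for small $s>0$. Then \eqref{LD} applies to a closed neighborhood of $\mu$, so \eqref{LLN} fails.

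For (a) and (b) we use that, on $[0,\pi]$,
\begin{align}\label{Uder}
(U^\mu)'(\theta)=-\frac12\int\cot\frac{\theta+\theta'}2\,d\mu(\theta'),\qquad (U^\mu)''(\theta)=\int\frac{d\mu(\theta')}{4\sin^2\frac{\theta+\theta'}2}\ge\frac14.
\end{align}

(a) The function $V'(\theta)+\frac12\cot\theta$ decreases strictly from $+\infty$ to $-\infty$ on $(0,\pi)$. For $\mu=\delta_{\theta_0}$, the function $V-U^\mu$ is concave on $[0,\pi]$ and has a critical point at $\theta_0$. So \eqref{EL} holds.

(b) Let $\chi$ be a smooth nonincreasing function of $|\theta-\frac\pi2|$, equal to $1$ for $|\theta-\frac\pi2|\le\alpha$ and to $0$ for $|\theta-\frac\pi2|\ge2\alpha$. Define $V$ on $[0,\pi]$ by $V(\frac\pi2)=0$ and $V'=\chi\,(U^\mu)'$. It is constant near $0$ and $\pi$, so its even periodic extension is smooth. By \eqref{Uder}, $(U^\mu)'$ has the sign of $\theta-\frac\pi2$ when $|\theta-\frac\pi2|>\alpha$. Hence $V-U^\mu$ is maximal on $[\frac\pi2-\alpha,\frac\pi2+\alpha]$ and strictly smaller at $0$ and $\pi$. For the same reason $\chi'\,(U^\mu)'\le0$. It follows that $V''\le\chi\,(U^\mu)''\le\frac14\cos^{-2}\frac{3\alpha}2$. Finally $|V|+|V'|=\bigO(\alpha)$, uniformly in $\mu$. \qed

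\section{Proof of Theorems \ref{thm:partition} (a) and \ref{thm:clt}}\label{sec:clt}

\subsection{Reduction to $J^n$}

If $\theta_1,\dots,\theta_n\in(0,\pi)$ have empirical measure $\nu$, then
\begin{align}\label{square}
\prod_{j<k}|e^{i\theta_j}-e^{-i\theta_k}|^\beta\prod_je^{\beta nU^\mu(\theta_j)}=e^{\frac\beta2n^2(\cE(\mu)-\cE(\nu-\mu))}\prod_j(2\sin\theta_j)^{-\frac\beta2}.
\end{align}
Put $S_m=\sum_j(e_m(\theta_j)-\mu(e_m))$, and define a probability measure on $J^n$ by
\begin{align*}
d\mathbb Q_\mu=\frac1{\cZ_n(\mu)}\exp\bigg(-\frac\beta2\sum_{m\ge1}\lambda_mS_m^2\bigg)\prod_{j=1}^nd\mu(\theta_j).
\end{align*}
We denote its expectation by $\mathbb E_\mu$. By \eqref{square} and Lemma \ref{lem:diag}, $\mathbb Q_\mu$ is $\mathbb P_{f_n}$ conditioned on $J^n$, and each of $J^n$ and $(-J)^n$ contributes $e^{\frac\beta2n^2\cE(\mu)}\cZ_n(\mu)$ to $I(f_n)$.

\begin{lemma}\label{lem:reduction}
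Let $g$ be even, $2\pi$-periodic and $C^\infty$, with $\mu(g)=0$. For large $n$, the complement of $J^n\cup(-J)^n$ contributes at most $\exp(\frac\beta2n^2\cE(\mu)-\frac n{3L})$ to $I(f_n+g)$.
\end{lemma}
\begin{proof}
Let $N=\lfloor L/3\rfloor$. By Jackson's theorem, some polynomial $\sum_{m\le N}c_mt^m$ approximates $g$ within $CN^{-2}$ for $t\in[-1,1]$. Since this polynomial is bounded on $[-1,1]$, we have $|c_m|\le C3^N$. Lemma \ref{lem:fold} (b) now gives, for every probability measure $\nu$ on $[0,\pi]$,
\begin{align}\label{tilt}
n\,\nu(g)-\frac\beta2n^2\cE(\nu-\mu)\le\frac{Cn}{N^2}+\frac1{2\beta}\sum_{m\le N}mc_m^2\le\frac{Cn}{L^2}.
\end{align}

For small $\epsilon>0$, let $\tilde\theta$ be the point of $[\epsilon,\pi-\epsilon]\supset J$ nearest to $|\theta|$. We claim that
\begin{align*}
\cos\tfrac\epsilon2\,\sin\tfrac{\theta+\theta'}2\le\sin\tfrac{\tilde\theta+\theta'}2,\qquad\theta,\theta'\in[0,\pi].
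\end{align*}
By symmetry it suffices to consider $\theta<\epsilon$. If $\epsilon+\theta'\le\pi$, the claim follows from the monotonicity of the sine. Otherwise the right-hand side is at least $\cos\frac\epsilon2$. By Assumption \ref{ass} (ii), we can fix $\epsilon$ such that $V(\theta)-\log\cos\frac\epsilon2\le U^\mu(\tilde\theta)$ whenever $\tilde\theta\ne|\theta|$.

Consider configurations with $k_\pm$ points in $\pm J$ and $k_0$ points elsewhere, where by symmetry $k_-\le k_+$. Replace each $\theta_j$ by $|\theta_j|$, and then, one at a time, by $\tilde\theta_j$. By Lemma \ref{lem:fold} (a), the first step yields a factor $e^{-ck_-k_+}$. By the claim and Assumption \ref{ass} (iii), each of the $k_0$ outer points then carries a weight of at most $Ce^{-n/L}e^{\beta nU^\mu(\tilde\theta_j)+g(\tilde\theta_j)}$. We apply \eqref{square} and \eqref{tilt} to the $\tilde\theta_j$ and integrate. The contribution of these configurations is at most
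\begin{align*}
e^{\frac\beta2n^2\cE(\mu)+Cn/L^2}\,(Cn)^{k_0+k_-}\exp\big(-k_0n/L-ck_-k_+\big).
\end{align*}
We have $k_-k_+\ge\frac12k_-n-\frac14k_0n$, and $c\ge1/L$ for large $n$. So the last factor is at most $e^{-(k_0+k_-)n/(2L)}$. Summing over $k_0+k_-\ge1$ finishes the proof.
\end{proof}

\subsection{Comparison with a Gaussian integral}

\begin{lemma}\label{lem:gauss}
Let $y=y_1+y_2$, where the real functions $y_1,y_2$ may depend on $n$ and satisfy
\begin{align*}
\mu(y_1)=\mu(y_2)=0,\qquad\|y_1\|_\cH^2+n\|y_2\|_\mu^2=\bigO(1),\qquad\|y_2\|_\infty=o(1).
\end{align*}
Then, uniformly over all $\mu$ satisfying Assumption \ref{ass} (i) with a given $C_0$,
\begin{align*}
\cZ_n(\mu)\,\mathbb E_\mu\big[e^{i\sum_jy(\theta_j)}\big]=\Delta_n(\mu)^{-\frac12}\big(e^{-\frac12\sigma_n(y)^2}+o(1)\big).
\end{align*}
\end{lemma}
\begin{proof}
We use the Hubbard--Stratonovich transformation. Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians, with expectation $\mathbb E_\xi$, and set
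\begin{align*}
X=\sum_{m\ge1}\sqrt{\beta\lambda_m}\,\xi_m\,(e_m-\mu(e_m)),\qquad W=X+y_1,\qquad Y=W+y_2.
\end{align*}
By Fubini's theorem and by completing the square, respectively,
\begin{align*}
\cZ_n(\mu)\,\mathbb E_\mu\big[e^{i\sum_jy(\theta_j)}\big]=\mathbb E_\xi\big[\mu(e^{iY})^n\big],\qquad \mathbb E_\xi\big[e^{-\frac n2\|Y\|_\mu^2}\big]=\Delta_n^{-\frac12}e^{-\frac12\sigma_n(y)^2}.
\end{align*}
Both integrands have modulus at most $1$, and $\Delta_n^{-1/2}\ge e^{-CL^2}$ by Lemma \ref{lem:det}. We may therefore restrict to the event that $|\xi_m|\le L^2+m$ for all $m$, whose complement has probability $\bigO(e^{-L^4/2})$. On this event $|W_m|\le C(L^2+m)q^{m/2}$ for $m\ge1$. Hence $\|\partial_\phi W\|_\infty\le CL^2$, and $W^{>N}$ is $\bigO(n^{-2})$ in $C^1$ for $N=\lceil6L/\tau\rceil$. Put $s=\min(1,\max W-\min W)$.

\medskip\emph{Case 1: $s\ge L^7n^{-1/2}$.} We have $\|\partial_\phi W\|_\infty\le CL^2s$. For $s=1$ this was just noted, and for $s<1$ it follows from Bernstein's inequality for $W^{\le N}$. Choose two points where the values of $W$ differ by exactly $s$. Each lies in an interval of length $cL^{-2}$ on which $W$ varies by at most $s/4$, and these intervals have $\mu$-measure at least $cL^{-4}$. Thus
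\begin{align*}
\Var_\mu(e^{iW})=\iint\big(1-\cos(W(\theta)-W(\theta'))\big)d\mu(\theta)d\mu(\theta')\ge cs^2L^{-8}\ge\frac{cL^6}n.
\end{align*}
Since $\|e^{iY}-e^{iW}\|_\mu\le\|y_2\|_\mu=\bigO(n^{-1/2})$, also $\Var_\mu(e^{iY})\ge cL^6/n$. Now $|\mu(e^{iY})|^2=1-\Var_\mu(e^{iY})$ and $\|Y\|_\mu^2\ge\Var_\mu(e^{iY})$. So both integrands are $\bigO(e^{-cL^6})$, which is negligible.

\medskip\emph{Case 2: $s<L^7n^{-1/2}$.} Since $\mu(W)=0$, we have $\|W\|_\infty\le L^7n^{-1/2}$ for large $n$. Hence
\begin{align*}
n\,\mu(|Y|^3)\le4L^{21}n^{-1/2}+4\|y_2\|_\infty\,n\|y_2\|_\mu^2=o(1),\qquad n\|Y\|_\mu^4=o(1).
\end{align*}
As $\mu(Y)=0$, Taylor's formula gives $\mu(e^{iY})^n=(1+o(1))e^{-\frac n2\|Y\|_\mu^2}$, uniformly in $\xi$. Taking expectations proves the lemma.
\end{proof}

Lemma \ref{lem:gauss} with $y=0$, together with Lemmas \ref{lem:det} and \ref{lem:reduction}, gives
\begin{align}\label{Idet}
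I(f_n)=(2+o(1))\,e^{\frac\beta2n^2\cE(\mu)}\Delta_n(\mu)^{-\frac12},
\end{align}
and shows that $J^n$ and $(-J)^n$ each have probability $\frac12-o(1)$. Theorem \ref{thm:partition} (a) follows from Lemma \ref{lem:det}.

For Theorem \ref{thm:clt} (a), fix $s\in\mathbb R$ and take $y_1=s(h-\mu(h))/\sigma_n(g)$ and $y_2=sr/\sigma_n(g)$. By \eqref{minimizer} and Lemma \ref{lem:r} (a), Lemma \ref{lem:gauss} applies, and $\sigma_n(y)^2=s^2$. So the characteristic function under $\mathbb Q_\mu$ tends to $e^{-s^2/2}$. For even $g$, the statistic has the same law on $(-J)^n$ as on $J^n$. \qed

\subsection{Proof of Theorem \ref{thm:clt} (b)}

We may assume $\mu(g)=0$. Let $\epsilon_n=\|r\|_\infty$, which is $\bigO(L^{-4})$ by Lemma \ref{lem:r} (b). For large $n$, $d\mu'=(1+r)d\mu$ is a probability measure satisfying Assumption \ref{ass} (i) with constant $2C_0$. Put $\rho=r-\log(1+r)$, so that $e^rd\mu=e^\rho d\mu'$ and $0\le\rho\le r^2$.

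We have $\sum_jg(\theta_j)=\sum_{m\ge1}h_mS_m+\sum_jr(\theta_j)$. The analogue of $S_m$ for $\mu'$ is $S_m'=S_m-n\mu(re_m)$, and \eqref{minimizer} gives
\begin{align*}
-\frac\beta2\sum_{m\ge1}\lambda_mS_m^2+\sum_{m\ge1}h_mS_m=-\frac\beta2\sum_{m\ge1}\lambda_m(S_m')^2+\frac{\|h\|_\cH^2}{2\beta}.
\end{align*}
With $R_n=\sum_j(\rho(\theta_j)-\mu'(\rho))$, we obtain the identity
\begin{align}\label{mgf}
\log\mathbb E_\mu\big[e^{\sum_jg(\theta_j)}\big]=\frac{\|h\|_\cH^2}{2\beta}+n\mu'(\rho)+\log\frac{\cZ_n(\mu')}{\cZ_n(\mu)}+\log\mathbb E_{\mu'}\big[e^{R_n}\big].
\end{align}
Since $\mu'(\rho)=(\frac12+\bigO(\epsilon_n))\|r\|_\mu^2$, the first two terms add up to $(\frac12+o(1))\sigma_n^2$.

Next, $(1-\epsilon_n)\Var_\mu\le\Var_{\mu'}\le(1+\epsilon_n)\Var_\mu$ as quadratic forms. Hence
\begin{align*}
|\log\Delta_n(\mu')-\log\Delta_n(\mu)|\le\epsilon_n\log\Delta_n(\mu)=o(1),
\end{align*}
and the third term of \eqref{mgf} is $o(1)$ by Lemma \ref{lem:gauss}.

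For the last term, let $p=L^3$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\int e^{\pm pR_n}d\mu'^{\otimes n}\le\exp(2p^2\epsilon_n^2\sigma_n^2)$. The density of $\mathbb Q_{\mu'}$ with respect to $\mu'^{\otimes n}$ is at most $\cZ_n(\mu')^{-1}\le e^{CL^2}$. By H\"older's inequality,
\begin{align*}
\log\mathbb E_{\mu'}[e^{\pm R_n}]\le CL^2/p+2p\,\epsilon_n^2\sigma_n^2=o(\sigma_n^2),
\end{align*}
where we used $\sigma_n\ge\sigma_1>0$. Since $\mathbb E_{\mu'}[e^{R_n}]\,\mathbb E_{\mu'}[e^{-R_n}]\ge1$, the last term is $o(\sigma_n^2)$ in absolute value. Thus \eqref{mgf} equals $(\frac12+o(1))\sigma_n^2$. By Lemma \ref{lem:reduction}, it differs from $\log(I(f_n+g)/I(f_n))$ by $o(1)$. \qed

\section{Proof of Theorem \ref{thm:partition} (b)}\label{sec:szego}

By \eqref{Idet}, it remains to evaluate $\Delta_n(\mu)$. Put $u=v-v_0$, $p_0=1$, and for $m\ge1$
\begin{align}\label{dm}
d_m=\beta e^{v_0}n\lambda_m=\frac Mm\,\frac{q^{m-M}}{1-q^{2m}},\qquad p_m=\frac{d_m}{1+d_m}.
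\end{align}
On $L^2(\omega)$, define $P$ by $Pe_m=p_me_m$, and let $Q=1-P$. Functions act by multiplication. For $s\in[0,1]$, set
\begin{align*}
T=e^{su},\qquad A=Q+TP,\qquad G(s)=\log\det A.
\end{align*}
We have $A=1+XY$ with $X=(T-1)P^{1/2}$ and $Y=P^{1/2}$, while $1+YX=Q+P^{1/2}TP^{1/2}\ge c$. Hence $\det A>0$, and $A^{-1}=1-X(1+YX)^{-1}Y$ is bounded uniformly in $n$ and $s$.

For $s=1$, the entry $A_{00}$ equals $e^{-v_0}$, and its Schur complement has entries $(\delta_{lm}+\beta n\lambda_m\Cov_\mu(e_l,e_m))/(1+d_m)$. Therefore
\begin{align}\label{split}
\log\Delta_n(\mu)=v_0+G(1)+\sum_{m\ge1}\log(1+d_m).
\end{align}
The theorem follows from \eqref{Idet}, \eqref{split} and the next two lemmas.

\begin{lemma}
As $n\to\infty$,
\begin{align*}
\sum_{m\ge1}\log(1+d_m)=\frac\tau2\Big(M-\frac12\Big)^2+M-\frac12\log(2\pi M)+\log\vartheta(M)-\sum_{m\ge1}\log\big((1-q^m)(1-q^{2m})\big)+o(1).
\end{align*}
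\end{lemma}
\begin{proof}
Write $M=N+\eta$ with $N\in\mathbb Z$ and $\eta\in[0,1)$. By \eqref{dm} and Stirling's formula,
\begin{align*}
\sum_{m=1}^N\log d_m=\frac\tau2\Big(M-\frac12\Big)^2-\frac\tau2\Big(\eta-\frac12\Big)^2+M-\frac12\log(2\pi M)-\sum_{m\ge1}\log(1-q^{2m})+o(1).
\end{align*}
By dominated convergence, uniformly in $\eta$,
\begin{align*}
\prod_{m=1}^N(1+d_m^{-1})\prod_{m>N}(1+d_m)=(1+o(1))\prod_{j\ge1}(1+q^{j-1+\eta})(1+q^{j-\eta}).
\end{align*}
By Jacobi's triple product identity, the last product equals $e^{\frac\tau2(\eta-\frac12)^2}\vartheta(\eta)\prod_{j\ge1}(1-q^j)^{-1}$.
\end{proof}

The second lemma is a strong Szeg\H{o} theorem in which the usual projection is replaced by the Fermi factor $P$. The proof uses an approximate form of the Kubo--Martin--Schwinger relation for free fermions.

\begin{lemma}
As $n\to\infty$, $G(1)\to\frac14(u(a)+u(b))+\frac14\sum_{k\ge1}k\coth(\frac{k\tau}2)v_k^2$.
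\end{lemma}
\begin{proof}
Let $K=TPA^{-1}$, which is trace class. Then $G'(s)=\tr(uK)$ and $\partial_sK=(1-K)uK$. Hence
\begin{align}\label{G2}
G''(s)=\sum_{k\ge1}v_k\Lambda(e_k),\qquad\text{where}\quad\Lambda(X):=\tr\big(u(1-K)XK\big).
\end{align}
From $PA=A^*P$ we get $K=T(A^*)^{-1}P$ and $1-K=QA^{-1}=T(A^*)^{-1}QT^{-1}$. So for any bounded operator $X$,
\begin{align}\label{KX}
KX(1-K)=T(A^*)^{-1}(PXQ)A^{-1},\qquad(1-K)XK=T(A^*)^{-1}(QT^{-1}XTP)A^{-1}.
\end{align}
Let $\mathsf S$ be the shift $\mathsf Se_m=e_{m+1}$, and let $\|\cdot\|_1$ be the trace norm. We need four facts.
\begin{enumerate}
\item[(i)] Since $Q\to0$ strongly, $\|QR\|_1+\|RQ\|_1\to0$ for every fixed trace class operator $R$.
\item[(ii)] Multiplication by $e_k$ equals $(\mathsf S^k+\mathsf S^{*k})/\sqrt2$ plus an operator of rank $\bigO(k)$. Thus $\|[\mathsf S,e_k]\|_1\le Ck$. The functions $u$ and $T$ are $C^2$ in $\phi$, so their coefficients satisfy $\sum_kk(|u_k|+|T_k|)<\infty$. Their commutators with $\mathsf S^k$ and $\mathsf S^{*k}$ are therefore trace class. From $\tr[\mathsf S^{*m},\mathsf S^k]=k\delta_{mk}$ we get $\tr[u,\mathsf S^k]=-\tr[u,\mathsf S^{*k}]=kv_k/\sqrt2$.
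\item[(iii)] By \eqref{dm}, $p_m\le Cq^{m-M}$ for $m\ge M$, and $1-p_m\le Cq^{M-m}$ for $m\le M$. Hence $\sum_m\big(p_m(1-p_{m+k})+p_{m+k}(1-p_m)\big)\le Ck$. The $(l,m)$ entry of $e_k$ vanishes unless $|l-m|=k$ or $l+m=k$. So $\|Qe_kP\|_1\le Ck$, and \eqref{KX} gives $|\Lambda(e_k)|\le Ck$, uniformly in $n$ and $s$.
\item[(iv)] Let $(X,\kappa)$ be $(\mathsf S^k,q^k)$ or $(\mathsf S^{*k},q^{-k})$, with $k$ fixed. Then $\|PXQ-\kappa QXP\|_1\to0$. Indeed, in the first case the nonzero entries are $-q^k(1-p_k)$ and
\begin{align*}
\Big(\frac{\lambda_{m+k}}{\lambda_m}-q^k\Big)p_m(1-p_{m+k}),\qquad m\ge1.
\end{align*}
Each tends to $0$ as $n\to\infty$, and $\lambda_{m+k}/\lambda_m\to q^k$ as $m\to\infty$. By (iii), the sum of their moduli tends to $0$. The second case follows by taking adjoints.
\end{enumerate}
Fix $s$ and $k$, and let $(X,\kappa)$ be as in (iv). By (i) and (ii), $\|Q(T^{-1}XT-X)P\|_1\to0$. So \eqref{KX} and (iv) give
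\begin{align*}
\|KX(1-K)-\kappa(1-K)XK\|_1\to0.
\end{align*}
On the other hand, $(1-K)XK-KX(1-K)=[X,K]$. It follows that
\begin{align*}
(1-\kappa)\Lambda(X)=\tr(u[X,K])+o(1)=\tr([u,X]K)+o(1)=\tr[u,X]+o(1),
\end{align*}
where the last step uses $K=1-QA^{-1}$ and (i). By (i) and \eqref{KX}, the finite rank part of $e_k$ contributes $o(1)$ to $\Lambda(e_k)$. Thus (ii) yields
\begin{align*}
\Lambda(e_k)\to\frac{kv_k}2\Big(\frac1{1-q^k}-\frac1{1-q^{-k}}\Big)=\frac{kv_k}2\coth\frac{k\tau}2.
\end{align*}
By \eqref{G2} and (iii), $G''(s)$ converges boundedly to $\frac12\sum_kk\coth(\frac{k\tau}2)v_k^2$. Finally, $G(0)=0$ and
\begin{align*}
G'(0)=\tr(uP)=\frac1{\sqrt2}\sum_{m\ge1}p_mv_{2m}\to\frac{u(a)+u(b)}4.
\end{align*}
The claim follows from $G(1)=G'(0)+\int_0^1(1-s)G''(s)ds$.
\end{proof}

\section{Proof of Theorem \ref{thm:orders}}\label{sec:orders}

Testing \eqref{sigma} with $g^{\le N}$ gives
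\begin{align}\label{upper}
\sigma_n^2\le\frac1\beta\sum_{m=1}^N\frac{g_m^2}{\lambda_m}+n\|g^{>N}\|_\mu^2,\qquad\text{where}\quad\|g^{>N}\|_\mu^2\le C_0\sum_{m>N}g_m^2.
\end{align}
Letting first $n$ and then $N$ tend to infinity shows $\sigma_n^2=o(n)$. Together with Lemma \ref{lem:r} (a), this proves part (a).

\subsection{Parts (b) and (c)}

For $m\ge3$ put $Dg_m=g_{m-2}-2g_m+g_{m+2}=-4\int g\,e_m\sin^2\phi\,d\omega$. Since $\sin\phi\le C_0w$, we have $|Dr_m|\le C\|r\|_\mu\le C\sigma_nn^{-1/2}$. Also $\sum_{m\ge3}(Dh_m)^2/\lambda_m\le C\|h\|_\cH^2$, and $\sum_{m\le M}\lambda_m^{-1}=\bigO(n)$ by \eqref{M}. As $g=h+r$, we obtain
\begin{align}\label{lower}
\sigma_n^2\ge c\sum_{3\le m\le M}\frac{(Dg_m)^2}{\lambda_m}.
\end{align}
Suppose now that, as $m\to\infty$,
\begin{align}\label{coeff}
g_m=m^p\big(\re(\kappa\zeta^m)+o(|\zeta|^m)\big),\qquad0<|\zeta|<1,\quad\kappa\ne0,
\end{align}
where $\kappa$ is real if $\zeta$ is real. Then $Dg_m$ has the same form, with $\kappa(\zeta-\zeta^{-1})^2$ in place of $\kappa$. Hence $(Dg_m)^2+(Dg_{m+1})^2\asymp m^{2p}|\zeta|^{2m}$ for large $m$. We use \eqref{lower}, and \eqref{upper} with $N=\lfloor M\rfloor$. Since $n\asymp Mq^{-M}$, they give
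\begin{align}\label{order}
\sigma_n^2\asymp\sum_{1\le m\le M}m^{2p+1}\big(|\zeta|^2/q\big)^m.
\end{align}
To verify \eqref{coeff}, we move the contour in $g_m=\frac{\sqrt2}{2\pi}\int_{-\pi}^\pi g\,e^{im\phi}d\phi$ to $\im\phi=\frac{3\tau}4$. Note from \eqref{Z} that $\mathsf z(-\bar\phi)=1/\overline{\mathsf z(\phi)}$.

\medskip In case (b), $g$ is a Laurent polynomial in $\mathsf z$. It has poles of order exactly $d$ at the two points $\phi_*$ and $-\bar\phi_*$ of the cylinder where $\mathsf z=0$ and $\mathsf z=\infty$. They lie on $\im\phi=\frac\tau2$. Also $\re\phi_*\notin\pi\mathbb Z$, because $\mathsf z=\pm1$ on $\pi\mathbb Z+\frac{i\tau}2$. The two residues give conjugate contributions. So \eqref{coeff} holds with $p=d-1$ and the non-real number $\zeta=e^{i\phi_*}$, for which $|\zeta|^2=q$. By \eqref{order}, $\sigma_n^2\asymp M^{2d}$.

\medskip In case (c), write $z=\mathsf z(\phi_0)$ with $0<\im\phi_0<\frac\tau2$. We have
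\begin{align*}
\partial_\phi g=\frac{\mathsf z'}2\Big(\frac1{\mathsf z-z}+\frac1{\mathsf z-1/\bar z}-\frac1{\mathsf z}\Big).
\end{align*}
This has simple poles of residue $\frac12$ at $\phi_0$ and $-\bar\phi_0$, the residues adding if these points coincide. Its only other poles in the cylinder are simple and lie on $\im\phi=\frac\tau2$. Hence
\begin{align*}
g_m=-\frac{\sqrt2}m\big(\re e^{im\phi_0}+\bigO(q^{m/2})\big).
\end{align*}
This is \eqref{coeff} with $p=-1$ and $\zeta=e^{i\phi_0}$. By \eqref{harmonic}, $|\zeta|^2/q=e^{\tau\gamma(z)}$. So \eqref{order} gives $\sigma_n^2\asymp M^{-1}e^{\tau M\gamma(z)}\asymp L^{-1}(n/L)^{\gamma(z)}$. \qed

\subsection{Part (d)}

In the variable $\phi$, $g$ is the indicator of an interval $[\phi_1,\phi_2]\subset(0,\pi)$, so $g_m=\frac{\sqrt2}{\pi m}(\sin m\phi_2-\sin m\phi_1)$. For fixed $l\ge0$ and large $N$,
\begin{align*}
\int(g^{>N})^2\cos(l\phi)\,d\omega=\sum_{m>N}g_mg_{m+l}=\frac{\cos l\phi_1+\cos l\phi_2}{\pi^2N}+\bigO(N^{-2}),
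\end{align*}
where the oscillating terms were summed by parts. Therefore
\begin{align}\label{weak}
N(g^{>N})^2d\omega\to\pi^{-2}(\delta_{\phi_1}+\delta_{\phi_2})\qquad\text{weakly as }N\to\infty.
\end{align}
We may test \eqref{weak} against any bounded measurable function which is continuous at $\phi_1$ and $\phi_2$. Put $\kappa=\pi^{-2}(w(\alpha_1)+w(\alpha_2))$ and fix $\epsilon\in(0,1)$.

For the upper bound, use \eqref{upper} with $N=\lfloor(1-\epsilon)M\rfloor$. The first term is $\bigO(n^{1-\epsilon})$, and the second is $(\kappa+o(1))n/N$ by \eqref{weak}.

For the lower bound, let $N=\lceil(1+\epsilon)M\rceil$. Choose $\chi\in\mathcal P_3$ which vanishes at $\phi=0,\pi$ and equals $w$ at $\phi_1,\phi_2$. Then $\chi^2/w$ is bounded. The function $\psi=\chi g^{>N}$ is orthogonal to $\mathcal P_{N-3}$ in $L^2(\omega)$. Since $\|h\|_\cH\le C\sqrt n$ and $g_m=\bigO(1/m)$, it follows that
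\begin{align*}
\int h\psi\,d\omega=\bigO\big(\sqrt{n\lambda_N}\big)=\bigO(n^{-\epsilon/4}),\qquad\int g^{\le N}\psi\,d\omega=\bigO(N^{-2}).
\end{align*}
By \eqref{weak}, both $N\int r\psi\,d\omega$ and $N\int\psi^2w^{-1}d\omega$ tend to $\kappa$. The Cauchy--Schwarz inequality now gives
\begin{align*}
\sigma_n^2\ge n\|r\|_\mu^2\ge n\,\frac{(\int r\psi\,d\omega)^2}{\int\psi^2w^{-1}d\omega}=(\kappa+o(1))\frac nN.
\end{align*}
Since $\epsilon$ is arbitrary and $M\sim L/\tau$, part (d) follows. \qed

\end{document}
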